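# APPROXIMATION OF DYNAMICAL SYSTEMS BY IDENTICAL KURAMOTO OSCILLATORS ON UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kuramoto networks with directed couplings and unequal frequencies can approximate any finite-time flow on a torus. With symmetric couplings and identical oscillators, the model is a gradient flow and has no cycles or chaos. We ask whether it can still imitate arbitrary dynamics, and for how long. We prove that it is universal even on unweighted undirected graphs. The hidden oscillators can start at three fixed phases, independent of the input, and two phases do not suffice. With symmetric weights, $O(\log t_1+\log\log(1/\zeta))$ oscillators follow every orbit of a given trigonometric polynomial field up to time $t_1$ with error $\zeta$. Order $\log t_1$ oscillators are necessary whenever the field has an invariant measure that is not concentrated on its equilibria.

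## 1 INTRODUCTION

Anonymous (2027) proved that the phases of an autonomous Kuramoto network can follow any $C^1$ vector field on a torus for a finite time. The construction uses one-way couplings, weights of both signs and very different sizes, unequal frequencies, and a hidden initial state computed from the input. It gives no bound on the number of oscillators.

The *homogeneous Kuramoto model* of synchronization theory is far more rigid. Its oscillators are identical and attract each other equally along the edges of a graph. Every trajectory descends an energy. Symmetry also matters in hardware, where an asymmetric coupling takes two separately configured elements (Wang & Achour, 2026). Does universality survive when the network can only run downhill? If so, how many oscillators does it take to postpone the stop?

We answer both questions.

- ▷ The homogeneous model on simple graphs is universal. A graph with three-colored hidden vertices is the entire program.
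- ▷ With symmetric attractive weights, a trigonometric polynomial field costs a number of oscillators that is logarithmic in the horizon and doubly logarithmic in the accuracy. This includes chaotic fields, which amplify errors exponentially.
- ▷ The logarithm of the horizon is necessary, whatever the weights and the initialization.

## 2 Background and Related Work

A *reciprocal network* is a system

$$\dot s_i=\sum_{j=1}^N C_{ij}\sin(s_j-s_i),\qquad C_{ij}=C_{ji},\qquad s\in\mathbb T^N, \tag{2.1}$$

where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and phases are measured relative to the common natural rotation. It is the gradient flow of $-\sum_{i<j}C_{ij}\cos(s_i-s_j)$. In the homogeneous model, $C$ is the adjacency matrix of a simple graph. Work on that model has concentrated on stable equilibria and global synchronization (Wiley et al., 2006; Kassabov et al., 2021).

### 2.1 Related Work on Universality under Reciprocity

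Table 1: The closest universality results.

| Work | Architecture and target | Distinction from this work |
|---|---|---|
| Anonymous (2027) | Kuramoto network; finite-time flows | Directed signed weights, unequal frequencies, input-dependent initialization |
| Šíma & Orponen (2003) | Symmetric Hopfield network; convergent discrete networks | Binary computations and saturated-linear units |
| Tao (2017) | Potential wells; embedded flows | Second-order dynamics and an arbitrary potential |
| Stahl et al. (2026) | Brownian ratchets and pumps; active dynamics | Stochastic systems held out of equilibrium |
| This work | Homogeneous Kuramoto model; finite-time flows | Unweighted graphs suffice; sharp horizon dependence with weights |

**Symmetric systems as simulators.** Šíma & Orponen power a symmetric network with a clock that has an exponentially long transient. Our gear train plays that role. Tao chooses a metric adapted to a flow and embeds it with Nash's theorem. We use this idea for first-order dynamics, with an explicit embedding.

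**Tools.** We borrow the extraction of Fourier modes from a grid of phase lags from Anonymous (2027). Producing interactions through stiff auxiliary units follows the mediator gadgets of Oliveira & Terhal (2008). Computing angles by the arithmetic–geometric mean is classical (Brent, 1976; Borwein & Borwein, 1987). Our lower bound adapts the talweg method of D'Acunto & Kurdyka (2006) to the torus.

## 3 The Homogeneous Kuramoto Model Is Universal

Let $x(t)$ solve $\dot x=F(x)$ on $\mathbb T^n$ with $x(0)=x_0$. Consider a system with visible phases $v\in\mathbb T^n$. It *tracks* $(F,t_1,\zeta)$ if its other coordinates have **one** initial value such that, for **every** $x_0$, the solution with $v(0)=x_0$ satisfies

$$\max_{0\le t\le t_1}|v(t)-x(t)|<\zeta. \tag{3.1}$$

Differences are taken between lifts to $\mathbb R^n$. Throughout, $t_1>0$, $0<\zeta<1$, and $Z=\{0,\pm2\pi/3\}$.

**Theorem 3.1** (Universality on graphs). *For every $C^1$ field $F$ on $\mathbb T^n$ and every $t_1,\zeta$, there is a finite simple graph such that*

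$$\dot s_i=\sum_{j\sim i}\sin(s_j-s_i)$$

*tracks $(F,t_1,\zeta)$ on its first $n$ vertices, with all other initial phases in $Z$. No set of two phases can replace $Z$.*

**Theorem 3.2** (The cost of the horizon).

*(a) For every trigonometric polynomial field $F$ there is a constant $c_F$ such that every $(F,t_1,\zeta)$ is tracked by a reciprocal network with $C_{ij}\ge0$ and*

$$N\le c_F\log\big(2+t_1+\log(1/\zeta)\big).$$

*(b) Let a $C^1$ field $F$ have an invariant probability measure that is not concentrated on its zeros. There are $\tau,\zeta_0>0$ such that every reciprocal network satisfying (3.1) for all $x_0$, with $\zeta\le\zeta_0$, obeys*

$$\pi N8^N\ge\zeta_0\lfloor t_1/\tau\rfloor .$$

*Here the weights may have either sign, and the hidden initial state may depend on $x_0$ arbitrarily.*

When both parts apply and $\zeta\le\zeta_0$ is fixed, the least number of oscillators is $\Theta(\log t_1)$.

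## 4 Proof of Universality

We first build a gradient system, the *motor*, in which a steadily falling clock drags the visible phases along $F$. We then reduce it in stages:

motor → trigonometric energy → lagged pairs → attractive pairs → network or graph.

A coordinate $p$ has *drag* $M$ in the gradient flow of $E$ if $M\dot p=-\partial_pE$. Most stages use the following form of Tikhonov's (1952) fast–slow reduction.

**Lemma 4.1** (Stiff limit). *Let $G(p,h,\varepsilon)$ be smooth, with $p$ in an open set $O$. Suppose that $G(p,\cdot,0)$ has a nondegenerate local minimum at $\phi(p)$, with $\phi$ smooth. Suppose that the value at the nearby minimum of $G(p,\cdot,\varepsilon)$ is*

$$g(p,\varepsilon)=c(\varepsilon)+\varepsilon^rV(p)+O(\varepsilon^{r+1})$$

*for an integer $r\ge1$. Consider the gradient flow of $\varepsilon^{-r}G$, with a constant positive definite drag matrix $B$ for $p$ and unit drag for $h$. Let $p:[0,t_1]\to O$ solve*

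$$(B+D\phi^\top D\phi)\,\dot p=-\nabla V(p). \tag{4.1}$$

*If $\varepsilon\downarrow0$ and the initial data tend to $(p(0),\phi(p(0)))$, the solutions tend to $(p,\phi(p))$ uniformly on $[0,t_1]$.*

The proof is in Appendix B.1. Equation (4.1) is the gradient flow of $V$ for the metric induced on the graph of $\phi$. By compactness, the convergence is uniform over $x_0$ in our applications, so tracking passes from the limit to small $\varepsilon$.

### 4.1 The Motor Model

Let $F$ be a trigonometric polynomial. Append a coordinate with velocity $-\sum_iF_i$, which will be hidden and start at zero. We may therefore assume

$$\textstyle\sum_iF_i=0. \tag{4.2}$$

**Lemma 4.2** (An adapted embedding). *There are $a,\Omega>0$ and a trigonometric polynomial map $H:\mathbb T^n\times\mathbb T\to\mathbb R^m$ with $|H|\equiv\frac12$, $\sum_jH_j\equiv0$, and*

$$|du|^2+|dH(u,\theta)|^2=(1+a)\,|du-\Omega^{-1}F(u)\,d\theta|^2+a\,d\theta^2. \tag{4.3}$$

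*Proof Sketch.* We deform the standard Fourier embedding of the torus by a linear map. See Appendix B.2.

Fix an integer $J\ge1$ and put $\mu=2\sum_{j=0}^J4^{-j}\in[2,3]$. The motor has a reference phase $b$, called the *frame*, with drag $M\in[1,\infty]$. It also has a clock $\theta$ with drag $\mu$, and unit-drag coordinates $v\in\mathbb T^n$ and $w\in\mathbb R^m$. On the domain $|w_j-b|<1$, $|\theta|<2^J$, its energy is

$$E=\frac K2\,\big|A(w-b)-H(v-b,\theta)\big|^2-(\mu+a)\,\Omega\,2^JA(2^{-J}\theta). \tag{4.4}$$

The smooth function $A:[-1,1]\to\mathbb R$ is close to the identity and acts componentwise. Initially $v=x_0$ and $b,\theta,w$ vanish. When $M=\infty$, we set $b\equiv0$ and omit it from the variables.

#### 4.1.1 The Motor Maps to the Kuramoto Model

A *framed system* has a frame $b$ with drag $M$ and $b(0)=0$, and oscillators $s_j$ with unit drag. Its energy depends only on the relative phases $q_j=s_j-b$. It is *attractive* if the energy is a nonnegative combination of terms $-\cos(q_i-q_j)$ and $-\cos(q_i-\alpha)$ with $\alpha\in Z$.

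A *replacement of cost $k$* adds $k$ oscillators, whose initial phases do not depend on $x_0$, and lowers the frame drag from $M+k$ to $M$. It must reproduce the visible trajectories arbitrarily well, uniformly over $x_0$ and $t\in[0,t_1]$. We allow $M=\infty$.

We say that $A$ has a *circuit of size $\ell$* if it is a component of a smooth solution $z:[-1,1]\to\mathbb R^\ell$ of $\Phi(\cos y,\sin y,z)=0$. Here $\Phi$ consists of $\ell$ polynomials, each with degree at most two and at most four terms, and $\partial_z\Phi$ is invertible along the solution.

**Lemma 4.3** (Gears and registers). *Suppose that the motor's solutions exist on $[0,t_1]$ and $A$ has a circuit of size $\ell$. At cost $2(J+1)+(m+1)\ell$, the motor can be replaced by a framed system with a trigonometric polynomial energy. Its frequencies lie in a list of $O_F(J+\ell)$ vectors of $\ell^1$ norm $O_F(1)$, which depends only on $F,J,\Phi$.*

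*If instead $A$ is a trigonometric polynomial, cost $2(J+1)$ suffices to obtain a trigonometric polynomial energy, and all new phases start at zero.*

**Lemma 4.4** (Fourier terms from lagged pairs). *A term $c\cos(\langle k,q\rangle+\psi)$, with $k\ne0$, can be replaced by multiples of terms $\cos(q_i-q_j+\beta)$ and $\cos q_i$. The cost and the number of new terms depend only on $k$ and are bounded in terms of $|k|_1$. The new phases start at zero.*

**Lemma 4.5** (Lags from attractive pairs). *A term $c\cos(q_i-q_j+\beta)$ can be replaced by attractive terms at cost $18$. The new phases start in $Z$.*

**Lemma 4.6** (Removing the frame and the weights). *Suppose that an attractive framed system tracks $(F,t_1,\zeta)$.*

*(a) If $M=6$, so does a reciprocal network with nonnegative weights, in which six oscillators take the place of the frame.*

*(b) If $M=\infty$, so does the homogeneous model on a simple graph, whose additional vertices start in $Z$.*

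*Proof Sketch.* A chain of $J$ angle doublings produces the clock, and oscillators of small amplitude evaluate $A$. Stiff oscillators tied to the frame supply the required effective energies. The frame becomes a twisted hexagon in (a) and three large cliques in (b). Many parallel paths of length two replace each weighted edge. The proofs are in Appendices B.3–B.6.

### 4.2 Proving the Motor Is Universal

**Proposition 4.1** (Universality of the motor). *There is $c_0=c_0(F)\ge2$ with the following property. Suppose that*

$$2^J\ge\Omega t_1+2,\qquad \|A-\mathrm{id}\|_{C^1[-1,1]}\le\delta:=e^{-c_0(1+t_1+\log(1/\zeta))}.$$

*Then, for every $M\in[1,\infty]$, the motor tracks $(F,t_1,\zeta)$ once $K$ is large enough.*

*Proof Sketch.* For $A=\mathrm{id}$, identity (4.3) makes the constrained motion exactly $\dot v=F(v)$, $\dot\theta=\Omega$. Since $H$ lies on a sphere, $w$ reaches the constraint from the center without pushing on $v$. See Appendix B.7.

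The proposition asks for exponentially small error in $A$. A quadratically convergent algorithm provides it with few oscillators.

**Lemma 4.7** (Computing an angle). *For $0<\delta<1/4$, some $A$ with $\|A-\mathrm{id}\|_{C^1[-1,1]}\le\delta$ has a circuit of size $O(\log\log(1/\delta))$.*

The proof is in Appendix B.8.

*Proof of Theorem 3.1.* By Grönwall's inequality, we may replace $F$ by a uniformly close trigonometric polynomial and halve $\zeta$. Extend the identity on $[-1,1]$ to a smooth periodic function, and let $A$ be a long partial sum of its Fourier series. Apply Proposition 4.1 with $M=\infty$, then Lemmas 4.3, 4.4, 4.5 and 4.6(b). Every hidden phase starts in $Z$.

Any two phases lie in a closed half-circle $I$. For nonnegative weights, $I^N$ is forward invariant, because no velocity points outward at an endpoint of $I$. Taking $n=1$, $F\equiv1$, $x_0\in I$ and $t_1=\pi+1$ rules out tracking. □

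*Proof of Theorem 3.2(a).* Take the least admissible $J$, and take $A$ from Lemma 4.7. Then

$$J+\ell=O_F\big(\log(2+t_1+\log(1/\zeta))\big).$$

Apply Lemma 4.3, then Lemma 4.4 to every nonzero frequency in the list, then Lemma 4.5 to every resulting pair term. Keep terms whose coefficient vanishes. The total cost $k_*=O_F(J+\ell)$ is then known before $M$, $K$ or any stiffness is chosen.

Start this sequence from the motor of Proposition 4.1 with $M=6+k_*$. It ends at an attractive system with frame drag $6$. Lemma 4.6(a) gives a network with $N=n+m+k_*+6$. □

### 4.3 The Logarithmic Cost Is Necessary

**Proposition 4.2** (Length of a transient). *Every trajectory of (2.1) has length at most $\pi N8^N$, whatever the symmetric matrix $C$.*

*Proof Sketch.* A trajectory is no longer than a curve through points of least slope on the energy levels. Bézout's theorem bounds the length of such a curve. See Appendix B.9.

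*Proof of Theorem 3.2(b).* Let $\nu$ be the measure and $\varphi_t$ the flow of $F$. As $\tau\downarrow0$, the ratio $\operatorname{dist}(\varphi_\tau x,x)/\tau$ tends uniformly to $|F(x)|$. We can therefore fix $\tau$ with

$$3\zeta_0:=\int\operatorname{dist}(\varphi_\tau x,x)\,d\nu>0 .$$

Put $k=\lfloor t_1/\tau\rfloor$. By invariance, some $x_0$ satisfies $\sum_{j=0}^{k-1}\operatorname{dist}\big(x((j+1)\tau),x(j\tau)\big)\ge3\zeta_0k$. The corresponding visible trajectory has length at least $(3\zeta_0-2\zeta)k\ge\zeta_0k$. Apply Proposition 4.2. □

## 5 Examples

**Steady rotation.** Take $F\equiv1$ on $\mathbb T$. Theorem 3.2(a) and Proposition 4.2 show that the supremum of trajectory lengths over attractive reciprocal networks of size $N$ is $e^{\Theta(N)}$. One oscillator can make exponentially many turns, at an almost steady pace, before it stops.

**ABC flows.** The Arnold–Beltrami–Childress fields on $\mathbb T^3$ are standard models of chaotic advection. They are trigonometric polynomials and preserve volume. At a fixed small tolerance, following all orbits of a nonzero ABC field takes $\Theta(\log t_1)$ reciprocally coupled identical oscillators.

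## 6 Conclusion, Limitations, and Future Work

Finite-time universality of the Kuramoto model requires neither direction, repulsion, weights, frequency differences nor an input encoder. The gradient structure limits how long a network can run, and the best horizon is exponential in its size.

These are existence results. The small networks have very large, finely tuned weights, and we make no claim about noise or training. We do not know whether the term $\log\log(1/\zeta)$ is necessary.

We also give no upper bound on the size of the unweighted graphs, which must be much larger. A graph with $e$ edges has $\int|\dot s|^2dt\le2e$. The proof of Theorem 3.2(b) and the Cauchy–Schwarz inequality then force $N\ge c\sqrt{t_1}$ for large $t_1$. We do not know whether this order is attained.

## APPENDIX

## A NOTATION

Products of differentials are symmetric products, and $|dH|^2=\sum_jdH_j^2$. A scalar added to a vector is added to each component. Positive constants $c,C$ in estimates may change from line to line. We use

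$$\sum_{\alpha\in Z}e^{i\alpha}=0,\qquad \sum_{\alpha\in Z}\sin(x-\alpha)\sin(y-\alpha)=\tfrac32\cos(x-y). \tag{A.1}$$

## B PROOFS

### B.1 Proof of Lemma 4.1

Let $\phi_\varepsilon(p)$ be the minimum given by the implicit function theorem. Put $\lambda=\varepsilon^{-r}$, $e=h-\phi_\varepsilon(p)$ and $P=G-g$. Since $g$ is smooth, $\lambda\nabla g\to\nabla V$ locally uniformly.

Stop each solution when it leaves a small compact neighborhood of the limiting trajectory. On that neighborhood, uniformly for small $\varepsilon$, Taylor's theorem gives

$$P\asymp|e|^2,\qquad |\partial_hP|\asymp|e|,\qquad \partial_pP+D\phi_\varepsilon^\top\partial_hP=O(|e|^2).$$

The last expression is the $p$-derivative of $P$ at fixed $e$.

The equations are $B\dot p=-\lambda\nabla g-\lambda\partial_pP$ and $\dot h=-\lambda\partial_hP$. They give $\dot P\le-c\lambda P+C\sqrt P$, and hence

$$|e(t)|\le C|e(0)|\exp(-c\lambda t)+C/\lambda .$$

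The speed is at most $C(1+\lambda|e|)$, and $e(0)\to0$. The length traveled in a time interval $I$ is therefore at most $C|I|+o(1)$, uniformly in $I$. Also $\lambda\int|e|^2dt\to0$.

Every sequence of stopped solutions thus has a subsequence that converges uniformly, with bounded variations, to a Lipschitz path on $h=\phi(p)$. We may assume that the stopping times converge. Integrate the identity

$$B\dot p+D\phi_\varepsilon(p)^\top\dot h=-\lambda\nabla g+O(\lambda|e|^2).$$

Uniform convergence and bounded variation let us pass to the limit in $\int D\phi_\varepsilon(p)^\top dh$. The limiting path solves (4.1), so by uniqueness it is the given trajectory. That trajectory lies in the interior of the neighborhood, so no stopping occurs for small $\varepsilon$. □

### B.2 Proof of Lemma 4.2

Write $q=(u,\theta)$. Let $f$ list all $\cos\langle k,q\rangle$ and $\sin\langle k,q\rangle$ with $|k|_\infty\le D$, scaled by a common factor so that $|f|=\frac12$. By the symmetry of the index set, $|df|^2=a|dq|^2$ for some $a>0$.

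We claim that every symmetric 2-tensor with trigonometric polynomial coefficients equals $df^\top S\,df$, for large $D$ and a constant symmetric matrix $S$ with $f^\top Sf=0$. Indeed, $dq_j=\cos q_j\,d\sin q_j-\sin q_j\,d\cos q_j$. The tensor is therefore a sum of terms $2\alpha\,d\beta\,d\gamma$ with trigonometric polynomials $\alpha,\beta,\gamma$. For such a term,

$$2\alpha\,d\beta\,d\gamma=d(\alpha\beta)\,d\gamma+d(\alpha\gamma)\,d\beta-d\alpha\,d(\beta\gamma)-d(\alpha\beta\gamma)\,d1,$$

$$0=(\alpha\beta)\gamma+(\alpha\gamma)\beta-\alpha(\beta\gamma)-(\alpha\beta\gamma)1 .$$

For large $D$, every factor in the second line is a linear form in $f$. This proves the claim.

Let $S_1$ and $S_2$ represent $-2\langle F,du\rangle d\theta$ and $|F|^2d\theta^2$. For large $\Omega$, the matrix

$$Q=I+(1+a)(\Omega^{-1}S_1+\Omega^{-2}S_2)$$

is positive definite. Then $Q^{1/2}f$ has norm $\frac12$ and satisfies (4.3). Take $H=2^{-1/2}(Q^{1/2}f,-Q^{1/2}f)$. □

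### B.3 Proof of Lemma 4.3

Replace the clock by *gears*: oscillators with relative phases $\sigma_j,\sigma'_j$ for $0\le j\le J$. For each argument $y\in\{w_1-b,\dots,w_m-b,\sigma_0\}$, add $\ell$ *registers* with relative phases $\rho^y\in\mathbb T^\ell$. Put $z^y=\eta^{-1}\sin\rho^y$ for a small $\eta>0$.

Form $\widehat E$ from (4.4) by using $\sigma_J$ for $\theta$ inside $H$, using $\sigma_0$ for $2^{-J}\theta$, and replacing each $A(y)$ by the corresponding component of $z^y$. The new energy is $G/\varepsilon$, where

$$G=\sum_{j<J}\big(1-\cos(\sigma_{j+1}-2\sigma_j)\big)+\sum_{j\le J}\big(1-\cos(\sigma_j+\sigma_j')\big)+\sum_y|\Phi(\cos y,\sin y,z^y)|^2+\varepsilon\widehat E .$$

Expanding the squares gives a list of frequencies with the stated bounds.

Apply Lemma 4.1 with $p=(b,v,w,b+\sigma_0)$. At $\varepsilon=0$, there is a minimum at

$$\sigma_j=-\sigma_j'=2^j\sigma_0,\qquad \rho^y=\arcsin(\eta z(y)).$$

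It is nondegenerate because the constraints have an invertible Jacobian in the remaining variables. With $\theta=2^J\sigma_0$, we have $g=\varepsilon E+O(\varepsilon^2)$.

The gears contribute

$$\sum_{j=0}^J\big[(db+2^jd\sigma_0)^2+(db-2^jd\sigma_0)^2\big]=2(J+1)\,db^2+\mu\,d\theta^2$$

to the induced metric. The registers contribute $(m+1)\ell\,db^2+O(\eta)$. The limit is therefore the motor with the stated frame drag, up to an $O(\eta)$ change in its vector field. Choose $\eta$ small, and then $\varepsilon$ small.

Every argument $y$ starts at zero. The gears start at zero and the registers at $\arcsin(\eta z(0))$, independently of $x_0$. If $A$ is a trigonometric polynomial, omit the registers and keep $A$ in $\widehat E$. □

### B.4 Proof of Lemma 4.4

Let $r=|k|_1$ and let $I$ be the support of $k$. Let $X\subset\mathbb T^I$ be the grid of multiples of $2\pi/(2r+1)$, so that $|X|\le(2r+1)^r$. For $\chi\in X$, put

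$$W_\chi=1+\varepsilon\sum_{j\in I}e^{i(q_j+\chi_j)} .$$

Expand $|W_\chi|=W_\chi^{1/2}\,\overline{W_\chi}^{\,1/2}$ by the binomial series. The coefficient of $\varepsilon^p$ is a trigonometric polynomial in $q+\chi$ whose frequencies satisfy $|\nu|_1\le p$. The frequencies $\pm k$ first occur at $p=r$, both with coefficient

$$a_k=\binom{1/2}{r_+}\binom{1/2}{r_-}\frac{r_+!\,r_-!}{\prod_j|k_j|!}\ne0 .$$

Here $r_\pm$ are the $\ell^1$ norms of the positive and negative parts of $k$.

Define the positive weights

$$\lambda_\chi=|X|^{-1}\big(1+|c/a_k|-(c/a_k)\cos(\langle k,\chi\rangle-\psi)\big).$$

Add oscillators with relative phases $h_\chi$, starting at zero. Use the energy $\varepsilon^{-r}G$ with

$$G=-\sum_\chi\lambda_\chi\operatorname{Re}(e^{-ih_\chi}W_\chi)+\varepsilon^rU,$$

where $U$ is the rest of the energy. The new terms are positive multiples of $-\cos h_\chi$ and $-\cos(q_j-h_\chi+\chi_j)$.

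The minimum value is $g=-\sum_\chi\lambda_\chi|W_\chi|+\varepsilon^rU$. Summing over the grid retains only frequencies congruent to $0$ or $\pm k$ modulo $2r+1$. Among those with $|\nu|_1\le r$, these are exactly $0$ and $\pm k$. Hence

$$g=\text{const}(\varepsilon)+\varepsilon^r\big(c\cos(\langle k,q\rangle+\psi)+U\big)+O(\varepsilon^{r+1}).$$

At $\varepsilon=0$, the minimum is nondegenerate and places every new oscillator at $b$. Each therefore adds one to the frame drag, and Lemma 4.1 applies. □

### B.5 Proof of Lemma 4.5

Every complex number is a nonnegative combination of the cube roots of unity. Every first harmonic in $y$ is thus a nonnegative combination of the functions $-\cos(y-\alpha)$, $\alpha\in Z$. In particular, any first harmonic of a single relative phase is attractive. It also suffices to replace $-c\cos(q_i-q_j+\beta)$, with $c\ge0$ and $\beta=\pm2\pi/3$, at cost nine.

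For each $\alpha\in Z$, add three oscillators with relative phases $\alpha+e_1$, $\alpha-\beta+e_2$ and $\alpha+\beta+e_3$, starting at $e=0$. Define

$$\begin{aligned}
P_\alpha={}&-\cos(e_2-e_1-\beta)-\cos(e_3-e_2-\beta)\\
&-\tfrac32\cos e_1-2\cos e_2-\tfrac32\cos e_3-\sin\beta\,(\sin e_1-\sin e_3),\\
Q_\alpha={}&-\cos(q_i-\alpha-e_1)-\cos(q_j-\alpha-\beta-e_3).
\end{aligned}$$

Since $2\beta\equiv-\beta$, the pair terms are unlagged attractive edges along a path from $i$ to $j$. The other terms are first harmonics of single relative phases. Thus $\varepsilon^{-2}G$ adds only attractive terms to the remaining energy $U$, where

$$G=\sum_\alpha(P_\alpha+\varepsilon\kappa Q_\alpha)+\varepsilon^2U,\qquad\kappa=\sqrt{4c/3}.$$

At $e=0$, the gradient of $P_\alpha$ vanishes. Its Hessian $T$ is positive definite, with

$$T=\begin{pmatrix}1&\frac12&0\\ \frac12&1&\frac12\\0&\frac12&1\end{pmatrix},\qquad (T^{-1})_{11}=(T^{-1})_{33}=\tfrac32,\quad (T^{-1})_{13}=\tfrac12 .$$

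At the same point, $\sum_\alpha Q_\alpha=0$ and $\nabla_eQ_\alpha=-\big(\sin(q_i-\alpha),\,0,\,\sin(q_j-\beta-\alpha)\big)$. The first-order term of $g$ vanishes. By (A.1), its second-order coefficient is

$$U-\frac{\kappa^2}2\sum_\alpha\nabla_eQ_\alpha^\top T^{-1}\nabla_eQ_\alpha=U+\text{const}-c\cos(q_i-q_j+\beta).$$

At $\varepsilon=0$, the nine oscillators move rigidly with the frame. Apply Lemma 4.1. □

### B.6 Proof of Lemma 4.6

**(a)** Join $b_0,\dots,b_5$ in a cycle with weights $1/\varepsilon$, and start them at $b_l=l\pi/3$. This twisted state is a critical point of the cycle's energy. With $b_0=b$ fixed, it is a nondegenerate minimum, since $\cos(\pi/3)>0$.

Replace each term $-\cos(s_i-b-\alpha)$ by an edge from $i$ to whichever of $b_0,b_2,b_4$ starts at $\alpha$. Lemma 4.1, with $r=1$ and $h=(b_1,\dots,b_5)$, recovers the framed system with drag six.

**(b)** Regard the frame terms as edges to frozen vertices with phases in $Z$.

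*Removing weights.* Fix a large integer $\gamma$. Delete each edge $\{i,j\}$ of weight $c$. For each $\alpha\in Z$, add $k=\lfloor2c\gamma/3\rfloor$ vertices starting at $\alpha$. Join each of them to $i$, to $j$, and to $\gamma$ new frozen vertices of phase $\alpha$. These $k$ vertices share a phase $h_\alpha$, which solves

$$\dot h_\alpha=\gamma\sin(\alpha-h_\alpha)+\sin(s_i-h_\alpha)+\sin(s_j-h_\alpha).$$

The interval $|h_\alpha-\alpha|\le\arcsin(2/\gamma)$ is invariant, so $\xi_\alpha=\gamma(h_\alpha-\alpha)$ is bounded. By (A.1), the resulting force on $i$ is

$$k\sum_\alpha\sin(h_\alpha-s_i)=\frac k\gamma\sum_\alpha\xi_\alpha\cos(s_i-\alpha)+O(1/\gamma).$$

The original oscillators therefore have speeds bounded independently of $\gamma$. Moreover,

$$\dot\xi_\alpha=\gamma\big[-\xi_\alpha+\sin(s_i-\alpha)+\sin(s_j-\alpha)+O(1/\gamma)\big].$$

It follows that $\xi_\alpha=\sin(s_i-\alpha)+\sin(s_j-\alpha)+O(e^{-\gamma t}+1/\gamma)$. Using (A.1) again, the force equals $c\sin(s_j-s_i)+O(e^{-\gamma t}+1/\gamma)$. By Grönwall's inequality, tracking is preserved for large $\gamma$. Fix such a $\gamma$.

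*Releasing frozen vertices.* For each $\alpha$, include the frozen vertices of phase $\alpha$ in a clique of $R$ ordinary vertices, all starting at $\alpha$. The number $D$ of edges leaving the cliques does not depend on $R$.

While the spread $\Delta$ of a clique's phases is at most $\pi/2$, its upper derivative is at most $-(2/\pi)R\Delta+2D$. Thus $\Delta\le\pi D/R$ for large $R$. Internal forces cancel in the clique's mean phase, so the mean moves at speed at most $D/R$. All its vertices remain within $O(1/R)$ of $\alpha$ on $[0,t_1]$. Grönwall's inequality finishes the proof. □

### B.7 Proof of Proposition 4.1

All constants in this proof depend only on $F$. Taking $c_0$ large makes $\delta$ as small as needed. Put $u=v-b$.

*Exact constrained motion.* Let $A=\mathrm{id}$. Restrict the metric $M\,db^2+|dv|^2+\mu\,d\theta^2+|dw|^2$ to $w=b+H(u,\theta)$. By Lemma 4.2, the result is

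$$\mathfrak g=(M+n+m)\,db^2+2\,db\sum_idu_i+(1+a)|du-\Omega^{-1}F\,d\theta|^2+(\mu+a)\,d\theta^2 .$$

Let $Y$ be the field $\dot b=0$, $\dot u=F(u)$, $\dot\theta=\Omega$. By (4.2), $\mathfrak g(Y,\cdot)=(\mu+a)\Omega\,d\theta=-dE$. So $Y$ is the constrained gradient flow.

*Perturbed constrained motion.* For general $A$, the constraint is $w=b+A^{-1}(H)$. The coefficients of the induced metric and of $dE$ change by $O(\delta)$. The metric is at least $db^2+|dv|^2+d\theta^2$, so the constrained field is $Y+O(\delta)$, uniformly in $M$ and $J$.

A constrained solution that starts within $\delta'$ of $(b,v,\theta)=(0,x_0,0)$ consequently stays within

$$C(\delta'+\delta t_1)e^{Ct_1} \tag{B.1}$$

of $(0,x(t),\Omega t)$. If (B.1) is less than one, the solution remains in $|\theta|<2^J$.

*Initial layer.* In the time $\tau=Kt$, the motor's field is, up to $O(1/K)$, the negative gradient of

$$P=\tfrac12|A(w-b)-H(v-b,\theta)|^2 .$$

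For $A=\mathrm{id}$, the gradient flow of $P$ has the solution

$$(b,v,\theta)=(0,x_0,0),\qquad w=(1-e^{-\tau})H(x_0,0).$$

Indeed, the forces on $b,v,\theta$ vanish because $\langle H,dH\rangle=0$ and $\sum_jH_j=0$.

On the convex region $|w-b|_\infty<1$, this field has a Lipschitz constant $C_1\ge1$. Enlarging $C_1$ if needed, the field for general $A$ differs from it by at most $C_1\delta$. The two solutions therefore differ by at most $\sqrt\delta$ up to the time $\tau_0=\log(1/\delta)/(2C_1)$.

Throughout the region,

$$dP/d\tau\le-|\partial_wP|^2\le-2(1-\delta)^2P\le-P .$$

The speed is at most $C\sqrt P\le Ce^{-\tau/2}$, so the path after $\tau_0$ has length at most $C\delta^{1/(4C_1)}$. Since $|H|=\frac12$, the solution never leaves the region. It converges to a point of the constraint, and $(b,v,\theta)$ stays within $\delta'=C\delta^{1/(4C_1)}$ of its initial value.

*Matching.* Take any sequences $K_j\to\infty$ and $x_0^j\to x_0$. On bounded $\tau$-intervals, the motor solutions converge to the layer solution from $x_0$. By a diagonal argument, the difference tends uniformly to zero on intervals $[0,\tau_j]$, for some $\tau_j\to\infty$ with $\tau_j/K_j\to0$.

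From time $\tau_j/K_j$ onward, apply Lemma 4.1 with $\varepsilon=1/K_j$, $r=1$ and $h=w$. The upper limit of the tracking error is at most (B.1), which is less than $\zeta$ for large $c_0$. As the sequences were arbitrary, the motor tracks for all large $K$. □

### B.8 Proof of Lemma 4.7

For $\operatorname{Re}\xi>0$, define the squared theta constants

$$T_2(\xi)=\Big(\sum_{j\in\mathbb Z}e^{-\pi\xi(j+1/2)^2}\Big)^2,\quad T_3(\xi)=\Big(\sum_{j\in\mathbb Z}e^{-\pi\xi j^2}\Big)^2,\quad T_4(\xi)=\Big(\sum_{j\in\mathbb Z}(-1)^je^{-\pi\xi j^2}\Big)^2 .$$

They have no zeros and satisfy the classical identities (Borwein & Borwein, 1987)

$$2T_3(2\xi)=T_3(\xi)+T_4(\xi),\qquad T_4(2\xi)^2=T_3(\xi)T_4(\xi),$$

$$T_3(1/\xi)=\xi T_3(\xi),\qquad T_4(1/\xi)=\xi T_2(\xi).$$

The ratio $T_2/T_3=4p(1+O(p^2))$ is holomorphic in $p=e^{-\pi\xi/2}$ near zero, and hence invertible there. For large $R$, there is thus a holomorphic function on the disk $|y|\le2$,

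$$\xi(y)=R+2iy/\pi+O(e^{-\pi R}),\qquad\text{with}\quad (T_2/T_3)(\xi(y))=4e^{-\pi R/2-iy}.$$

Put $a_j=T_3(2^j/\xi)/T_3(1/\xi)$ and $c_j=T_4(2^j/\xi)/T_3(1/\xi)$. Let $L=\lceil\log_2(2R^2)\rceil$ and $z_*=\pi/(2a_L)$. For $0\le j<L$,

$$a_0=1,\quad c_0=4e^{-\pi R/2}(\cos y-i\sin y),\quad 2a_{j+1}=a_j+c_j,\quad c_{j+1}^2=a_jc_j,\quad z_*a_L=\pi/2 .$$

The complex Jacobian of this system is triangular with nonzero diagonal. For real $y$, its real and imaginary parts form a circuit of size $O(\log R)$.

For large $R$, we have $\operatorname{Re}(2^L/\xi)\ge R$. Therefore, on the disk,

$$z_*=\frac\pi2\,\frac{\xi\,T_3(\xi)}{T_3(2^L/\xi)}=\frac{\pi R}2+iy+O(Re^{-\pi R}).$$

By Cauchy's estimate, $A=\operatorname{Im}z_*$ is within $O(Re^{-\pi R})$ of the identity in $C^1[-1,1]$. Take $R=\log(1/\delta)+C$. □

### B.9 Proof of Proposition 4.2

Let $E$ be the energy of (2.1). For $c\in E(\mathbb T^N)$, put $\sigma(c)=\min\{|\nabla E(s)|:E(s)=c\}$. Parametrizing a nonconstant trajectory by its energy bounds its length by $\int dc/\sigma(c)$.

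Fix $\varepsilon>0$. For $f(s)=\sum_j(\alpha_j\cos s_j+\beta_j\sin s_j)$, define

$$\Psi(s,\lambda)=\nabla\big(|\nabla E|^2+f\big)-\lambda\nabla E .$$

The derivative of $\Psi$ in $(\alpha,\beta)$ is onto. By the parametric Sard theorem, we can choose $f$ with $\|f\|_\infty\le\varepsilon$ so that zero is a regular value of $\Psi$. Then $\Gamma=\Psi^{-1}(0)$ is a smooth curve in $\mathbb T^N\times\mathbb R$.

On a nonempty regular level $E=c$, minimize $|\nabla E|^2+f$. The minimizer and its Lagrange multiplier give a point of $\Gamma$ with $0<|\nabla E|^2\le\sigma(c)^2+2\varepsilon$. Almost every level is regular, so the area formula gives

$$\int\frac{dc}{\sqrt{\sigma(c)^2+2\varepsilon}}\le\int_{\Gamma\cap\{\nabla E\ne0\}}\frac{|dE|}{|\nabla E|}\le\sum_j\int_\Gamma|ds_j|=\sum_j\int_{\mathbb T}\#\big(\Gamma\cap\{s_j=y\}\big)\,dy .$$

For almost every $y$, Sard's theorem makes the points counted nondegenerate solutions of $\Psi=0$ with $s_j=y$. Use $\lambda$ and $(\cos s_i,\sin s_i)_{i\ne j}$ as unknowns. There are $N$ equations of degree at most four and $N-1$ circle equations. By Bézout's theorem, there are at most $4^N2^{N-1}$ nondegenerate solutions.

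The right side is therefore at most $2\pi N\cdot4^N2^{N-1}=\pi N8^N$. Let $\varepsilon\downarrow0$ and apply monotone convergence. □
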